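# The Age–Resource Trade-off of Hybrid ARQ Can Have a Devil's Staircase as Its Slope

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ceran, Gündüz and György studied the minimum average age of information (AoI) under a limit on the transmission rate. For standard ARQ, they showed that mixtures of integer threshold policies are optimal, so the age–budget curve is piecewise linear. We show that this solution has no general counterpart for hybrid ARQ (HARQ). We assume unlimited retransmissions and an error probability $g(r)\in(0,1)$ after $r$ failed attempts that is non-increasing and non-constant, with $r(g(r)-\lim g)$ convergent. The optimal retransmission cutoff then grows linearly with the age, at an explicit rate $\theta$, and the curve is differentiable throughout $(0,1)$ if and only if $\theta$ is irrational. In that case its slope is a devil's staircase, and no countable family of policies generates the curve by time sharing. We also bound the loss from limiting retransmissions, with matching exponents for exponentially decaying errors and for Chase combining over Rayleigh fading. For $g(r)=2^{-r-1}$, we prove that $\Theta(\sqrt{\ln(1/\varepsilon)})$ policies are necessary and sufficient for accuracy $\varepsilon$ at all budgets above a small fixed level.

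## I. Introduction

The *age of information* is the time since the freshest update held by a receiver was generated [2]. With HARQ, a source whose transmission has failed can repeat an old packet that is now easier to decode, or replace it with a fresh one. Ceran, Gündüz and György [1] posed this choice, under a transmission budget, as a constrained Markov decision process (CMDP). They solved it in closed form for ARQ. For HARQ they showed that randomization in one state suffices, and computed policies on a truncated state space. They also observed that more than three retransmissions gave no visible gain.

We ask how far these results can be improved. Can HARQ also be solved by a family of policies with a few integer thresholds? How much does truncation lose? The answers depend on one constant $\theta$ of the channel. When $g(r)\to0$, it is the mean number of retransmissions needed to decode a packet.

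Our contributions, all under Assumption 1 below, are the following.

- A packet generated when the AoI is a large number $y$ is optimally dropped after $\lceil\theta y-\varphi+o(1)\rceil$ failures. The Lagrange multiplier moves the offset $\varphi$ but not the slope (Theorem 1).
- For rational $\theta$, the age–budget curve has corners and bends at countably many budgets. For irrational $\theta$, it has no corners and bends on an uncountable set of dimension zero (Theorem 2). The latter case includes the error functions $p\,2^{-r}$, $p$ rational, simulated in [1], when retransmissions are unlimited.
- Every finite limit on the number of attempts is strictly suboptimal at every budget, and we bound the loss on both sides (Theorem 3).
- For $g(r)=p\lambda^r$, under a Diophantine condition on $\theta$, we determine the order of the number of policies needed for a given accuracy (Theorem 4).

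### A. Related Work

The authors of [1] later proved threshold monotonicity in a finite-state HARQ model with energy harvesting [3]. Arafa et al. [4] optimize waiting for HARQ with two attempts. Liyanaarachchi et al. [5] analyze multi-threshold preemption with bounded packet age. Banerjee and Ulukus [6] add a sampling constraint on a channel without combining, and show that mixtures of policies with two integer parameters are optimal. Corollary 1 rules out such a theorem for general HARQ.

Closest in method are Li, İnce and Uysal [7], [8], who work in continuous time. They reduce preemption to a stopping problem indexed by the AoI at the start of service, and note that the value without preemption is affine in that AoI. We use both ideas. They prove that a constant cutoff is optimal for exponential service, and compute age-dependent cutoffs numerically for other laws. Here we determine the cutoff at large ages to within $o(1)$ before rounding, which is the precision our other results require.

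Trade-off curves of finite MDPs are polygonal; see, e.g., [9]. Rounded linear sequences and devil's staircases are known in routing [10], sensor scheduling [11] and statistical physics [12], where the slope of the sequence varies with a parameter. In our problem the channel fixes the slope and the parameter moves the intercept. We know of no earlier result on the differentiability of the HARQ curve or on its truncation exponent.

## II. System Model and Problem Formulation

We use the CMDP of [1] with $r_{\max}=\infty$. A state $s=(\delta,r)$, $0\le r<\delta$, consists of the AoI and the number of failed attempts of the current packet. The initial state is $(1,0)$. There are three actions.

- Idling ($\mathrm i$) leads to $(\delta+1,0)$.
- A new packet ($\mathrm n$) leads to $(\delta+1,1)$ with probability $g(0)$, and otherwise to $(1,0)$.
- A retransmission ($\mathrm x$), allowed if $r\ge1$, leads to $(\delta+1,r+1)$ with probability $g(r)$, and otherwise to $(r+1,0)$.

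Thus a packet that starts at age $y$ and fails $k$ times leaves the system in state $(y+k,k)$.

**Assumption 1.** The function $g$ takes values in $(0,1)$, is non-increasing and is not constant. With $g_\infty=\lim g(r)$, the limit $\kappa=\lim r(g(r)-g_\infty)$ exists and is finite.

This assumption holds throughout. Define

$$p=g(0),\qquad S_k=\prod_{j<k}g(j),\qquad m=\sum_{k\ge0}S_k,\qquad \theta=m(1-g_\infty)-1 .$$

Then $S_k\le p^k$ and $\theta=\sum_kS_k(g(k)-g_\infty)>0$. Equivalently, successive packets need i.i.d. numbers $X$ of attempts, with $\Pr(X>k)=S_k$ and $\mathbb EX=m$.

Policies may be randomized and history dependent. Let $d_t=\mathbb 1[a_t\ne\mathrm i]$ and

$$J^\pi=\limsup_{T}\frac1T\,\mathbb E\sum_{t=1}^T\delta_t,\qquad C^\pi=\limsup_T\frac1T\,\mathbb E\sum_{t=1}^Td_t .$$

**Problem 1.** For a budget $C>0$, find $J^*(C)=\inf\{J^\pi:C^\pi\le C\}$.

The function $J^*$ is non-increasing. It is finite, because periodic transmission of new packets has finite AoI. It is convex, because a policy can be drawn at random at the start.

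A family of policies is *$\varepsilon$-sufficient* on a set of budgets if, for each $C$ in the set, some finite convex combination of its pairs $(C^\pi,J^\pi)$ is coordinatewise at most $(C,J^*(C)+\varepsilon)$. For ARQ, the countable family of threshold policies is $0$-sufficient on $(0,1]$ [1].

## III. Lagrangian Relaxation and the Optimal Cutoff

For $\eta\ge0$, let

$$L_\eta=\inf_\pi\,(J^\pi+\eta C^\pi),\qquad G_\eta(\pi)=J^\pi+\eta C^\pi-L_\eta .$$

The function $L$ is concave, with slopes in $[0,1]$. By convex duality,

$$J^*(C)+\eta C=L_\eta\iff-\eta\in\partial J^*(C)\iff C\text{ is a supergradient of }L\text{ at }\eta. \tag{1}$$

We then call $\eta$ a *multiplier* of $C$. Every budget has one. Let $\eta_0=\sup\{\eta:L_\eta=L_0+\eta\}$, which is finite because $L_\eta\le J^*(1/2)+\eta/2$. Beyond $\eta_0$ all supergradients are below one, so

$$\varphi(\eta)=\eta-L_\eta+m+m\kappa/\theta$$

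is continuous and strictly increasing on $[\eta_0,\infty)$.

Fix any $\bar\eta>\eta_0$, to be taken as large as needed. All estimates below are uniform in $\eta\in[0,\bar\eta]$, and their constants may depend on $g$ and $\bar\eta$. Put $\ell=\lceil1/(1-p)+\bar\eta\rceil+1$. A policy is *regular* if it is stationary, deterministic, and never idles at ages $\delta\ge\ell$.

**Lemma 1.** There is $\sigma<1$ such that, under any regular policy and from any state, the time $\tau\ge1$ to reach $(1,0)$ satisfies $\Pr(\tau>t)=O(\sigma^t)$. Suppose that two regular policies, run from $(1,0)$ on the same channel outcomes, disagree before returning with probability $q$. Then their values of $J^\pi$, and of $C^\pi$, differ by $O(q^{1-\zeta})$ for each fixed $\zeta\in(0,1)$.

*Proof.* With probability at least $(1-p)^2$, the next two transmissions succeed. One of them is a new packet, so $(1,0)$ is then reached within $2\ell$ slots. This gives the tail bound. By the renewal reward theorem, $J^\pi$ and $C^\pi$ are limits and are ratios of expectations over one cycle. The length, age sum and transmission count of a cycle are at most $\tau^2$. They coincide for the two policies unless a disagreement occurs, so Hölder's inequality gives the second claim. ∎

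**Lemma 2.** There is a function $h_\eta$ with $h_\eta(1,0)=0$ and $0\le h_\eta(\delta,r)=O(\delta)$ such that

$$A_\eta(s,a)=\delta+\eta\mathbb 1[a\ne\mathrm i]-L_\eta+\mathbb E[h_\eta(s')\mid s,a]-h_\eta(s)$$

satisfies $\min_aA_\eta(s,a)=0$ in every state. Moreover:

1. $A_\eta(s,\mathrm i)\ge1$ if $\delta\ge\ell$.
2. Every policy has $G_\eta(\pi)\ge\limsup_T\frac1T\mathbb E\sum_{t\le T}A_\eta(s_t,a_t)$. For a regular policy, $G_\eta(\pi)$ equals the stationary mean of $A_\eta$.
3. $h_\eta(s)$ is Lipschitz in $\eta$, uniformly in $s$.

*Proof.* See Appendix A. ∎

Let $\pi_\eta$ choose an action with $A_\eta=0$, breaking ties in the order $\mathrm n,\mathrm i,\mathrm x$. This policy is regular and attains $L_\eta$. In particular, $C^{\pi_\eta}>0$ is a supergradient of $L$ at $\eta$.

**Theorem 1.** For each $\zeta\in(0,1]$ there is $y_0$ such that the following holds for all $y\ge y_0$, $k\ge1$ and $\eta\in[0,\bar\eta]$, in the state $s=(y+k,k)$.

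- If $k\le\theta y-\varphi(\eta)-\zeta$, every action other than $\mathrm x$ has $A_\eta\ge\zeta/2$.
- If $k\ge\theta y-\varphi(\eta)+\zeta$, every action other than $\mathrm n$ has $A_\eta\ge\zeta/2$.

For $g(r)=p\lambda^r$ with $0<\lambda<1$, one can take $y_0=O(\ln(2/\zeta))$.

There is also a constant $B\ge1$ such that, for all $y\ge1$, each of the following actions has $A_\eta\ge1/2$:

- idling at an age $\delta\ge\ell$;
- retransmitting in $(y+k,k)$ with $k\ge\theta y+B-1$;
- not retransmitting in $(y+k,k)$ with $1\le k<\theta y-B$.

*Proof.* See Appendix B. ∎

We call the last three kinds of action *mistakes*. The policies $\pi_\eta$ make none. In the absence of mistakes, a packet started at age $y$ is sent at most $\theta y+B$ times. If it is dropped after $K$ failures, then $|K-\theta y|\le B$. With $b=1+\theta$, the resulting age $y'=y+K$ therefore satisfies

$$\theta y'-B\ge b(\theta y-B),\qquad \theta y'+B\le b(\theta y+B). \tag{2}$$

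The next lemma turns these restrictions into lower bounds.

**Lemma 3.** (a) For integers $M,j\ge1$ there is $T=O(M+j)$ with the following property. Under any policy, after any history with current age at most $M$, either a mistake is made or $(j,0)$ is reached within $T$ slots, with probability at least $\min\{1-p,g(M+T)\}^T$.

(b) Let $J^\pi\le M/2$. Suppose that, after every history with current age at most $M$, an action with $A_\eta\ge a$ occurs within $T$ slots with probability at least $q$. Then $G_\eta(\pi)\ge aq/(2T)$. The same holds with $A_\eta+A_{\eta'}$ and $G_\eta+G_{\eta'}$.

*Proof.* (a) Prescribe failures until a packet starts at an age of at least $(j+B)/\theta$. Prescribe $j-1$ failures and then a success for that packet. Without mistakes, this takes $O(M+j)$ slots and ends in $(j,0)$. Each prescribed outcome has conditional probability at least $\min\{1-p,g(M+T)\}$.

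(b) By Markov's inequality, the expected fraction of slots with age at most $M$ has lower limit at least $1/2$. Each action lies in at most $T$ windows of length $T$. Apply part 2 of Lemma 2. ∎

**Lemma 4.** As $\eta$ ranges over $(\eta_0,\bar\eta]$, the policies $\pi_\eta$ have only $O(n)$ distinct restrictions to the states with $\delta-r\le n$.

*Proof.* See Appendix C. ∎

## IV. The Structure of the Age–Budget Curve

Let $E$ be the set of budgets in $(0,1)$ that have no neighborhood on which $J^*$ is affine. It is closed in $(0,1)$.

**Theorem 2.** Under Assumption 1:

(a) $E$ has Hausdorff dimension zero and accumulates at $0$.

(b) If $\theta$ is rational, $E$ is countable and $J^*$ has a corner in $(0,1)$.

(c) If $\theta$ is irrational, $J^*$ is continuously differentiable on $(0,1)$, and $E$ is uncountable and has no isolated points.

In case (c), the derivative of $J^*$ is continuous, monotone and non-constant, yet locally constant outside a set of dimension zero. It is thus a devil's staircase.

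*Proof.* (a) Let $C\in E$ have multiplier $\eta$. By (1), $J^*$ is affine on the interval of supergradients of $L$ at $\eta$. Hence $C$ is an endpoint of that interval, that is, a one-sided derivative of $L$. Since $C<1$, it lies in the closure of

$$Z=\{C^{\pi_{\eta'}}:\eta_0<\eta'\le\bar\eta\}$$

whenever $\bar\eta>\eta$. Two policies with the same restriction in Lemma 4 can disagree during a cycle only if $\tau>n$. By Lemma 1, $Z$ is covered by $O(n)$ closed intervals of length $O(\sigma^{n/2})$. Its closure therefore has dimension zero. Taking the union over integer $\bar\eta$ proves the first claim.

Every $\eta>\eta_0$ is a multiplier of $C^{\pi_\eta}\in(0,1)$. The slopes of the convex function $J^*$ are thus unbounded, so it is not affine on any interval $(0,C)$. This proves the second claim.

(b) Let $v$ be the denominator of $\theta$. Only countably many $\eta>\eta_0$ have $\varphi(\eta)\in v^{-1}\mathbb Z$. For $\eta'$ near any other $\eta>\eta_0$, the numbers $|k-\theta y+\varphi(\eta')|$ are bounded away from zero over all integers $k,y$. Theorem 1 then fixes $\pi_{\eta'}$ outside a finite set of states. Hence $L$ has finitely many affine pieces near $\eta$.

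It follows that $L$ has countably many one-sided derivative values, so $E$ is countable. The slope of any of these pieces is a budget in $(0,1)$ with several multipliers, which is a corner of $J^*$.

(c) Let $\eta_0<\eta<\eta'$, and choose $\zeta\in(0,1]$ with $2\zeta<\varphi(\eta')-\varphi(\eta)$. The multiples of $\theta$ are dense modulo one, so there are arbitrarily large integers $y,k$ with

$$\varphi(\eta)+\zeta\le\theta y-k\le\varphi(\eta')-\zeta. \tag{3}$$

By Lemma 3(a), $\pi_\eta$ reaches $(y,0)$ with positive probability. It starts a packet there, and by Theorem 1 it retransmits after each of the first $k$ failures. The state $s=(y+k,k)$ thus has positive stationary probability, and $\pi_\eta(s)=\mathrm x$. But $A_{\eta'}(s,\mathrm x)\ge\zeta/2$, so $G_{\eta'}(\pi_\eta)>0$.

If $L$ were affine on an open interval containing $\eta$, then $\pi_\eta$ would be optimal on that whole interval. We have just excluded this. Hence $L$ is strictly concave on $[\eta_0,\infty)$, and each budget in $(0,1)$ has a unique multiplier. So $J^*$ is differentiable, and by convexity continuously differentiable.

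An isolated point of $E$ would be a corner. Thus $E$ is nonempty, relatively closed and without isolated points, which makes it uncountable. ∎

**Corollary 1.** If $\theta$ is irrational, no countable family of policies is $0$-sufficient on an open interval that meets $E$. In particular, no family indexed by finitely many integers is.

*Proof.* The interval contains uncountably many points of $E$, and at most one has multiplier zero. Let $C\in E$ have multiplier $\eta>0$. In a convex combination attaining $(C,J^*(C))$, every component has $G_\eta=0$ and the mean transmission rate is $C$. The rates of the components are then supergradients at $\eta$. Since $C$ is an extreme supergradient, they all equal $C$. Each such budget therefore needs its own policy. ∎

## V. Limits of Finite Approximation

### A. Limiting the Number of Attempts

Let $J_R(C)$ be the optimal AoI when each packet may be sent at most $R$ times. Let $\Lambda$ be the piecewise linear interpolation of $k\mapsto-\ln S_k$, and put

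$$\Psi(x)=\sum_{i\ge0}\Lambda\!\left(\frac{x}{(1+\theta)^i}\right).$$

**Theorem 3.** Under Assumption 1, fix $C\in(0,1]$ and $\zeta\in(0,1)$. For all sufficiently large $R$,

$$e^{-\Psi((1+\zeta)R)}\le J_R(C)-J^*(C)\le e^{-\Psi((1-\zeta)R)} .$$

Since $J_R(C)$ is non-increasing in $R$, it exceeds $J^*(C)$ for every finite $R$.

*Proof.* See Appendix D. ∎

The first term of $\Psi(R)$ corresponds to one packet failing $R$ times. The others arise because a packet is granted $R$ attempts only at an age of about $R/\theta$. To exponential order, the likeliest way to reach that age is for the preceding packets to fail about $R/b,R/b^2,\dots$ times.

### B. Limiting the Number of Policies

Let $\|x\|$ denote the distance from $x$ to the nearest integer.

**Theorem 4.** Let $g(r)=p\lambda^r$ with $0<p,\lambda<1$. Suppose that $\theta$ is irrational and $\ln(1/\|n\theta\|)=o(n)$. Fix $C_1>0$ such that $E$ meets $(C_1,1)$, as it does for all small $C_1$. As $\varepsilon\to0$, the least size of an $\varepsilon$-sufficient family on $[C_1,1]$ is

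$$\Theta\big(\sqrt{\ln(1/\varepsilon)}\big).$$

*Proof.* See Appendix E. ∎

## VI. Examples

**Exponentially decaying errors.** The model $g(r)=p\lambda^r$ of [1] has $\kappa=0$ and

$$m=1+\theta=\sum_{k\ge0}p^k\lambda^{k(k-1)/2}.$$

Tschakaloff [13] proved that $\sum_{k\ge0}z^kq^{-k(k-1)/2}$ is irrational for every integer $q\ge2$ and every nonzero rational $z$. Theorem 2(c) therefore applies when $\lambda=1/2$ and $p$ is rational. For all $p$ and $\lambda$ we have $\Lambda(x)=\frac12x^2\ln(1/\lambda)+O(x)$, so Theorem 3 gives

$$J_R(C)-J^*(C)=\lambda^{(1+o(1))\frac{m^2}{2(m^2-1)}R^2}.$$

**An explicit instance.** For $p=\lambda=1/2$,

$$\theta=\sum_{k\ge1}2^{-k(k+1)/2}=0.64163\ldots$$

Given $n\ge1$, take the least $k$ with $2^k\ge2n$, and put $t=k(k+1)/2$. The fractional part of $2^tn\theta$ lies in $(2^{-k-1},1/2)$. Hence $\|n\theta\|\ge2^{-t-k-1}=e^{-O(\ln^2(2n))}$, and Theorems 2(c) and 4 both apply. The truncation loss is $2^{-(0.7949\ldots+o(1))R^2}$.

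**Chase combining.** In i.i.d. Rayleigh fading, suppose that a packet is decoded once its accumulated SNR reaches $\xi$ times the mean SNR of one slot. Then $X-1$ is Poisson with mean $\xi$, and

$$\frac1{1-g(r)}=\sum_{j\ge0}\frac{\xi^j\,r!}{(r+j)!}.$$

Assumption 1 holds with $g_\infty=0$ and $\kappa=\theta=\xi$. The curve is therefore differentiable throughout $(0,1)$ exactly when $\xi$ is irrational. Here $\Lambda(x)\sim x\ln x$, and the truncation loss is $\exp(-(1+1/\xi+o(1))R\ln R)$.

## VII. Conclusions

The integer-threshold solution for ARQ in [1] does not extend to HARQ with unlimited retransmissions. Under Assumption 1, an irrational $\theta$ forces uncountably many different optimal policies, although the trade-off curve is straight almost everywhere. This is an obstruction to exact solution, and approximation remains cheap. For $g(r)=2^{-r-1}$, order $\sqrt{\ln(1/\varepsilon)}$ attempts per packet, and the same order of policies, are necessary and sufficient for accuracy $\varepsilon$ at all budgets above a small fixed level. This agrees with the rapid saturation observed in [1].

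## Appendix

### A. Proof of Lemma 2

We use the vanishing discount method [14]. Let $V_\alpha$ be the optimal $\alpha$-discounted Lagrangian cost.

A system with a smaller initial age can copy one with a larger age, so $V_\alpha(\delta,0)$ is non-decreasing. A system started in $(1,0)$ can also simulate one started in any state $s$. It idles while the other retransmits its initial packet, and copies it afterwards. Its age and transmission cost are never larger, so $V_\alpha(1,0)\le V_\alpha(s)$. Sending new packets until one succeeds, or forever, gives respectively

$$V_\alpha(\delta,r)-V_\alpha(1,0)\le\frac{\delta+\eta}{1-p}+\frac p{(1-p)^2},\qquad (1-\alpha)V_\alpha(1,0)\le\frac1{1-p}+\eta .$$

Along a sequence $\alpha\uparrow1$, these two quantities converge pointwise to some $h_\eta$ and $L$. Each action has at most two successor states, so the discounted optimality equation passes to the limit. This gives $\min_aA_\eta=0$, with $L$ in place of $L_\eta$.

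Put $H(\delta)=h_\eta(\delta,0)$. The effects of $\mathrm i$ and $\mathrm n$ do not depend on $r$, so $h_\eta(\delta,r)\le H(\delta)\le H(\delta+1)$. Hence $A_\eta(s,\mathrm i)\ge\delta-L$, which proves part 1.

Telescoping gives

$$\mathbb E\sum_{t\le T}(\delta_t+\eta d_t)=TL+\mathbb E\sum_{t\le T}A_\eta(s_t,a_t)-\mathbb Eh_\eta(s_{T+1}).$$

The age grows by at most one per slot, so $\delta_T^2/2\le\sum_{t\le T}\delta_t$. If $J^\pi<\infty$, the last term above is therefore $O(\sqrt T)$. For regular policies all the averages converge, by Lemma 1. A stationary deterministic policy that always has $A_\eta=0$ is regular and so attains $L$. This proves $L=L_\eta$ and part 2.

Finally, telescope from $s$ up to the time $\tau$ under $\pi_\eta$, once with $h_\eta$ and once with $h_{\eta'}$. Since $A_{\eta'}\ge0$ and $L$ has slopes in $[0,1]$, we get $h_{\eta'}(s)-h_\eta(s)\le|\eta'-\eta|\,\mathbb E\tau$. Lemma 1 and symmetry give part 3. ∎

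### B. Proof of Theorem 1

*The stopping problem.* The relative cost of starting a packet at age $y$ and allowing it $K\in\{1,2,\dots,\infty\}$ attempts is

$$V(y,K)=\sum_{k<K}S_k\big[y+k+\eta-L_\eta+(1-g(k))H(k+1)\big]+S_KH(y+K),$$

where the last term is zero for $K=\infty$. We may unroll the optimality equation, because $S_K\le p^K$ and $h_\eta$ grows at most linearly. This gives $H(y)\le\min_KV(y,K)$, with equality for $y\ge\ell$. It also shows that, in the state $s=(y+k,k)$,

$$W(y,k):=A_\eta(s,\mathrm x)-\min_{a\ne\mathrm x}A_\eta(s,a)=\min_{k<K\le\infty}\sum_{j=k}^{K-1}\frac{S_j}{S_k}D(y,j). \tag{4}$$

Here $D(y,k)=(V(y,k+1)-V(y,k))/S_k$, that is,

$$D(y,k)=y+k+\eta-L_\eta+(1-g(k))H(k+1)+g(k)H(y+k+1)-H(y+k). \tag{5}$$

The function $V(y,\infty)$ is affine in $y$ with slope $m$. Put $u(y)=V(y,\infty)-H(y)$, so that $0\le u(y)=O(y)$. With $c=\eta-L_\eta+m$ and $\theta_k=m(1-g(k))-1$, substitution in (5) gives

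$$D(y,k)=k+c-\theta_ky+u(y+k)-g(k)u(y+k+1)-(1-g(k))u(k+1). \tag{6}$$

*The correction $u$ tends to zero.* Let $m_K=\sum_{k\ge K}S_k/S_K$. This sequence is non-increasing, and $\gamma=m-m_1>0$ because $g$ is not constant. For $K\ge1$,

$$\sum_{k\ge K}S_k\theta_k=S_K(m-m_K)\ge\gamma S_K .$$

Multiply (6) by $S_k$ and sum over $k\ge K$. The first two $u$-terms telescope, and the third is non-positive. For some constant $B_1$,

$$\frac{V(y,\infty)-V(y,K)}{S_K}\le B_1K-\gamma y+u(y+K). \tag{7}$$

Let $e(y)=\sup_{K\ge1}p^K(B_1K-\gamma y)^+$. This function is non-increasing and decays exponentially. For $y\ge\ell$, either $u(y)=0$, or a finite $K$ minimizes $V(y,\cdot)$ and (7) gives $u(y)\le e(y)+p^Ku(y+K)$.

Iterate this inequality. On reaching the argument $z$, the remainder is $p^{z-y}u(z)$, which tends to zero. Therefore $u(y)\le e(y)/(1-p)$ for $y\ge\ell$. So $u$ is bounded and decays exponentially.

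*The sign of $D$.* We have $\theta_k=\theta-m(g(k)-g_\infty)$. By (6) and Assumption 1, as $y\to\infty$,

$$D(y,k)=k-\theta y+\varphi(\eta)+o(1)\qquad\text{uniformly for }|k-\theta y|\le\sqrt y. \tag{8}$$

Let $\beta=\min\{\theta/2,\gamma/(2B_1)\}$. The remaining ranges are as follows.

- If $k>\theta y+\sqrt y$, then $D(y,k)\ge\sqrt y-O(1)$, since $\theta_k\le\theta$.
- If $\beta y\le k<\theta y-\sqrt y$, then $D(y,k)\le-\sqrt y+O(1)$, since $y(g(k)-g_\infty)=O(1)$.
- If $1\le k<\beta y$, then $W(y,k)\le-\gamma y/2+O(1)$, by (7) and the choice $K=\infty$ in (4).

By (4), $W(y,k)\le D(y,k)$, with equality if $D(y,j)\ge0$ for all $j>k$. For large $y$, we thus have $W\le-\zeta/2$ in the first case of the theorem and $W\ge\zeta/2$ in the second. Together with part 1 of Lemma 2, this proves both cases.

For $g(r)=p\lambda^r$, the error in (8) is exponentially small in $y$. This gives the stated bound on $y_0$.

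For the last assertion, take $\zeta=1$ to handle $y\ge y_0$. If $y<y_0$ and $B>\theta y_0$, no $k\ge1$ satisfies $k<\theta y-B$. Finally, $D(y,k)\ge k-\theta y-O(1)$ for all $y$ and $k$. Hence $W(y,k)\ge1/2$ for $k\ge\theta y+B-1$, once $B$ is large. ∎

### C. Proof of Lemma 4

Let $\eta\in(\eta_0,\bar\eta]$. Then $C^{\pi_\eta}<1$, so $\pi_\eta$ idles in some recurrent state $s$, whose age is below $\ell$. That state is reached from some $(j,0)$, $j<\ell$, in fewer than $\ell$ slots without a delivery. By Lemma 3(a), $s$ is reached from $(1,0)$ in bounded time with probability bounded below. The stationary probability of $(1,0)$ is bounded below by Lemma 1. Hence $C^{\pi_\eta}\le1-a$ for a constant $a>0$, and $c=\eta-L_\eta+m$ increases at rate at least $a$.

By (5) and part 3 of Lemma 2, $D(y,k)$ is Lipschitz in $\eta$, uniformly in $y$ and $k$. For $y\ge\ell$, the cutoff of $\pi_\eta$ minimizes $V(y,\cdot)$ and is at least $\theta y-B$. For large $y$, therefore,

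$$u(y)=\max_{\theta y-B\le K\le\infty}\ \sum_{k\ge K}S_kD(y,k).$$

The Lipschitz constant of $u(y)$ in $\eta$ is thus $O(p^{\theta y})$. By (6), $D(y,k)$ is strictly increasing in $\eta\in(\eta_0,\bar\eta]$ for all sufficiently large $k$.

Take $y\ge y_1$, where $y_1$ is a large constant. The action in $(y+k,k)$ can depend on $\eta$ only if $|k-\theta y|\le B$. For such $k$, (8) and the estimate for $k>\theta y+\sqrt y$ show that $D(y,k)\ge0$ implies $D(y,j)>0$ for all $j>k$. So $\pi_\eta$ retransmits if $D(y,k)<0$, and otherwise sends a new packet. Each of these states changes its action at most once as $\eta$ increases.

The states with $y_1\le y\le n$ therefore show only $O(n)$ action patterns. Among the states with $y<y_1$, all but finitely many have the action $\mathrm n$ for every $\eta$. They multiply the count by a constant. ∎

### D. Proof of Theorem 3

Both $\Lambda$ and $\Psi$ are convex, vanish at zero, and have slopes of at least $\ln(1/p)$. In particular they are superadditive, and $\Psi(tx)\le t\Psi(x)$ for $0\le t\le1$.

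*Lower bound.* Let $\eta$ be a multiplier of $C$. Let $\pi$ use at most $R$ attempts per packet and satisfy $C^\pi\le C$. We may assume $J^\pi\le J^*(C)+1$. By (1), $J^\pi-J^*(C)\ge G_\eta(\pi)$.

Choose $j_0\ge\ell$ with $\theta j_0>B$ such that

$$\theta(j+1)+B\le(1+\zeta)(\theta j-B)\qquad\text{for all }j\ge j_0 .$$

For large $R$, let $n$ be the largest integer with $b^n(\theta j_0-B)\le R$. Let $j>j_0$ be the least integer with $b^n(\theta j-B)>R$. Then $j$ is bounded independently of $R$, and $b^n(\theta j+B)\le(1+\zeta)R$.

Start from $(j,0)$, and suppose that the next packets need

$$X_i>(1+\zeta)Rb^{i-n}\quad\text{attempts},\qquad 0\le i\le n .$$

This event has probability at least $e^{-\Psi((1+\zeta)R)}$. As long as no mistake occurs, there is no idling, and induction with (2) shows that packet $i$ is dropped after $K_i$ failures, where

$$b^i(\theta j-B)\le K_i\le b^i(\theta j+B).$$

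This would give $K_n>R$. A mistake must therefore occur within $O(R)$ slots.

Both parts of Lemma 3, with $M=\lceil2J^*(C)+2\rceil$, now give

$$G_\eta(\pi)\ge\Omega(1/R)\,e^{-\Psi((1+\zeta)R)}\ge e^{-\Psi((1+2\zeta)R)}$$

for large $R$. Since $\zeta$ is arbitrary, the lower bound follows.

*Upper bound.* Let $\pi_\eta^R$ be $\pi_\eta$ with $\mathrm x$ replaced by $\mathrm n$ whenever $r\ge R$. It is regular, and it agrees with $\pi_\eta$ until some packet fails $R$ times. Fix $d$ with $b^{-d-1}\le\zeta$, and put $x=(1-\zeta)R$.

Suppose that packet number $t$ fails $R$ times under $\pi_\eta$. Let $n$ be the number of consecutive dropped packets immediately before it, and let $z_i$ be the starting age of packet $t-i$. We claim that, for large $R$,

$$\theta z_i+B\ge Rb^{-i},\qquad 0\le i\le\min\{n,d\}.$$

This holds for $i=0$. If it holds for $i$, then $z_i>\ell$, so packet $t-i$ has a predecessor and no idle slot separates them. The induction step is then (2).

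Each of these packets failed at least $Rb^{-i}-2B$ times, so $X_{t-i}>xb^{-i}+1$. If $n<d$, packet $t-n-1$ was delivered, and

$$X_{t-n-1}=z_n>xb^{-n}/\theta+1=\sum_{i>n}xb^{-i}+1 .$$

Now use $\Pr(X>z+1)\le e^{-\Lambda(z)}$, independence and superadditivity. Each of the cases $n=0,\dots,d-1$ and $n\ge d$ has probability at most

$$\exp\Big(-\sum_{i=0}^d\Lambda(xb^{-i})\Big)=e^{-\Psi(x)+\Psi(xb^{-d-1})}\le q:=e^{-(1-\zeta)\Psi(x)} .$$

Choose $T=O(\ln(1/q))$ with $\sigma^T\le q$, and take a union bound over $t\le T$. The two policies disagree during a cycle with probability $O(q\ln(1/q))$. By Lemma 1, for large $R$ and all $\eta\in[0,\bar\eta]$,

$$G_\eta(\pi_\eta^R)\le q^{1-\zeta}\le e^{-\Psi((1-\zeta)^3R)} . \tag{9}$$

*Return to the constraint.* Fix a periodic policy $\pi^\circ$ without retransmissions that has $0<C^{\pi^\circ}\le C/2$, and take $\bar\eta\ge2J^{\pi^\circ}/C$. For a family $\mathcal F$ containing $\pi^\circ$, let $J_{\mathcal F}$ be the convex non-increasing curve obtained by time sharing. A subgradient $-\eta$ of $J_{\mathcal F}$ at $C$ satisfies $\eta C/2\le J_{\mathcal F}(C/2)\le J^{\pi^\circ}$, so $\eta\le\bar\eta$. Also, $J_{\mathcal F}(C)+\eta C\le J^\pi+\eta C^\pi$ for each $\pi\in\mathcal F$. Since $L_\eta-\eta C\le J^*(C)$,

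$$J_{\mathcal F}(C)-J^*(C)\le\sup_{0\le\eta\le\bar\eta}\ \inf_{\pi\in\mathcal F}G_\eta(\pi). \tag{10}$$

Apply (9) and (10) to the family consisting of $\pi^\circ$ and all the $\pi_\eta^R$. Since $\zeta$ is arbitrary, the upper bound follows. ∎

### E. Proof of Theorem 4

*Upper bound.* Choose $\pi^\circ$ and $\bar\eta$ as above for the budget $C_1$. Then (10) holds on all of $[C_1,1]$. Here $\Psi(R)=\Theta(R^2)$. By (9), some $R=O(\sqrt{\ln(1/\varepsilon)})$ gives $G_\eta(\pi_\eta^R)\le\varepsilon$ for all $\eta\le\bar\eta$.

In states with $\delta-r>\ell+(R+B)/\theta$, the policy $\pi_\eta^R$ retransmits if $1\le r<R$ and otherwise sends a new packet. By Lemma 4, there are thus only $O(R)$ distinct policies $\pi_\eta^R$ with $\eta_0<\eta\le\bar\eta$. Add $\pi^\circ$, and add $\pi_{\eta_0/2}$, which is optimal throughout $[0,\eta_0]$. By (10), the resulting family is $\varepsilon$-sufficient.

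*Lower bound.* Since $E$ meets $(C_1,1)$, the multipliers of budgets in $[C_1,1]$ include a nondegenerate compact interval $I\subset(\eta_0,\infty)$. By averaging, an $\varepsilon$-sufficient family contains a policy with $G_\eta\le\varepsilon$ for each $\eta\in I$.

By Weyl's theorem, the multiples of an irrational number are equidistributed modulo one. So $\Omega(n)$ of the integers $y\in[n,2n]$ admit an integer $k$ with $\theta y-k\in\varphi(I)$. Choose one such point for each of these $y$. The points are at least $2\zeta_n$ apart, where

$$2\zeta_n=\min_{1\le i\le n}\|i\theta\|=e^{-o(n)} .$$

Select the $\Omega(n)$ multipliers that $\varphi$ maps to the midpoints of consecutive points. Any two of them, $\eta<\eta'$, satisfy (3) with $\zeta=\zeta_n$ for some $y\in[n,2n]$ and some $k=O(n)$. Theorem 1 applies for large $n$, because $y_0=O(\ln(2/\zeta_n))=o(n)$.

Suppose that one policy has $G_\eta,G_{\eta'}\le\varepsilon\le1$. Its AoI is at most $M/2$, where $M=\lceil2L_{\bar\eta}+2\rceil$. From any age at most $M$, prescribe the outcomes of Lemma 3(a) with $j=y$, followed by $k$ failures. This takes $O(n)$ slots and has probability at least $e^{-O(n^2)}$. One of three things then happens.

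- The policy makes a mistake, which has $A_\eta\ge1/2$.
- It drops the packet started at age $y$ before its $k$th failure, which has $A_\eta\ge\zeta_n/2$.
- It reaches $(y+k,k)$, where every action has $A_\eta+A_{\eta'}\ge\zeta_n/2$.

Lemma 3(b) gives $\varepsilon\ge e^{-B_2n^2}$ for a constant $B_2$. For smaller $\varepsilon$, the selected multipliers need $\Omega(n)$ distinct policies. Taking $n$ to be a small constant multiple of $\sqrt{\ln(1/\varepsilon)}$ completes the proof. ∎
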